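# Learning in Stackelberg Mean Field Games: Optimal Rates With and Without Gradient Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the leader of a Stackelberg mean field game can reach a stationary point of its objective. Zeng et al. (2025) bound the squared gradient norm by $\widetilde O(k^{-1/2})$ after $k$ iterations, assuming a gradient alignment condition. Under a subset of their assumptions, we give a single-loop, model-free actor-critic method that attains $\widetilde O(k^{-4/7})$ with two Markovian samples per iteration. With a different leader update, the method needs no alignment and attains $\widetilde O(k^{-1/3})$. Lower bounds against arbitrary algorithms show that $4/7$ and $1/3$ are the best exponents valid for all finite games. More precisely, when the leader's policy has $D$ parameters, the optimal exponents exceed these values by $\widetilde\Theta(1/D)$.

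## 1 Introduction

A mean field game (MFG) describes a large population of agents through the distribution of their states. A Stackelberg mean field game (SMFG) adds a leader, such as a regulator or a tax authority, who commits to a policy before the population settles into equilibrium.

Learning is difficult because the leader's policy affects its reward both directly and through that equilibrium. Ordinary policy gradients capture only the direct effect. Zeng et al. (2025) assume that this partial gradient is aligned with the full gradient, and obtain the rate $\widetilde O(k^{-1/2})$ for their algorithm AC-SMFG. To our knowledge, this is the best existing guarantee. It leaves open whether the rate is optimal and what is possible without alignment.

### 1.1 Main Contributions

The table lists rates for the squared gradient norm. In the last row, $\kappa>0$ is arbitrary.

| | With alignment | Without alignment |
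|---|---|---|
| Zeng et al. (2025) | $\widetilde O(k^{-1/2})$ | no guarantee |
| Upper bound (Theorem 1) | $\widetilde O(k^{-4/7})$ | $\widetilde O(k^{-1/3})$ |
| Lower bound (Theorem 2) | $k^{-4/7-\kappa}$ | $k^{-1/3-\kappa}$ |

The upper bounds hold for the last iterate with high probability, and the output is at least as good as the initial policy. We prove them for Markovian samples, whereas the earlier proof is written for an i.i.d. variant of AC-SMFG. We assume neither a lower bound on the follower's policy iterates nor regularity of the best responses.

The lower bounds hold even with a generative model. They use games whose size and constants do not depend on $k$, and they require only that the output be no more than a constant worse than the initial policy. Corollary 1 shows that the loss $\kappa$ cannot be removed.

### 1.2 Related Literature

(i) *Hierarchical games.* Guo et al. (2022) optimize SMFGs with a known model. Cui et al. (2024) prove asymptotic convergence in major-minor MFGs, and Corecco et al. (2025) study mean field incentive design. In bi-level reinforcement learning (Zeng et al., 2026; Gaur et al., 2026), the lower level is a single decision process. The latter work obtains the rate $\widetilde O(k^{-1/2})$ there.

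(ii) *Algorithmic tools.* Our averaging is the implicit gradient transport of Arnold et al. (2019). Cutkosky and Mehta (2020) combine it with normalized steps to reach the exponent $4/7$ for objectives with Lipschitz Hessians, and Fatkhullin et al. (2023) apply it to policy gradients. Here the objective need not have a Lipschitz Hessian, its gradient cannot be sampled, and an equilibrium must be tracked. Our second leader update is compass search (Kolda et al., 2003). The exponent $1/3$ is a known upper bound when unbiased objective values are available (Liu et al., 2026).

(iii) *Lower bounds.* Building on Carmon et al. (2020), Arjevani et al. (2020) obtain the exponent $4/7$ for stochastic gradient oracles whose dimension grows with the accuracy. That does not cover tabular games of fixed size. Ou et al. (2026) and Zhou et al. (2026) treat fixed dimension with exact oracles and Lipschitz gradients. Our construction shares with Ou et al. the plan of a multi-scale chain with hidden exits. We also need third-order smoothness, sampling noise, and a realization as an SMFG.

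## 2 Stackelberg Mean Field Game: Formulation

The state space $\mathcal S=\mathcal S_l\times\mathcal S_f$, the follower's action space $\mathcal A$, and the leader's action space $\mathcal B$ are finite. Given a mean field $\mu\in\Delta_{\mathcal S}$, transitions follow $\mathcal P^\mu(s'\mid s,a,b)$, whose $\mathcal S_l$-marginal depends only on $(s_l,b,\mu)$. The rewards $r_f(s,a,b,\mu)$ and $r_l(s_l,b,\mu)$ lie in $[0,1]$. The discount factor is $\gamma\in(0,1)$ and the initial distribution is $\rho$.

The follower uses a policy $\pi(a\mid s)$ and the leader uses $\phi(b\mid s_l)$. This separation of states makes the leader's return under fixed $\mu$ independent of $\pi$, as Zeng et al. (2025) also require.

**Followers' Interaction.** Let $P^{\pi,\phi,\mu}$ be the induced state transition matrix and $\nu^{\pi,\phi,\mu}$ its stationary distribution. For $\tau>0$, let $\pi^\star(\phi,\mu)$ maximize
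$$\mathbb E\sum_{t\ge0}\gamma^t\big(r_f(s_t,a_t,b_t,\mu)-\tau\log\pi(a_t\mid s_t)\big).$$
The equilibrium $\mu^\star(\phi)$ is the fixed point of $\Gamma_\phi(\mu)=\nu^{\pi^\star(\phi,\mu),\phi,\mu}$.

**Leader's Interaction and Game Objective.** Let $J_l(\phi,\mu)$ be the leader's expected discounted return. The objective is $\Phi(\phi)=J_l(\phi,\mu^\star(\phi))$. We use softmax policies $\phi_\omega(b\mid s_l)\propto e^{\omega(s_l,b)}$ and write $\Phi(\omega)=\Phi(\phi_\omega)$. The full gradient in $\omega$ is $\nabla\Phi$, and the partial gradient is
$$g(\omega)=\nabla_\omega J_l(\phi_\omega,\mu)\big|_{\mu=\mu^\star(\phi_\omega)}.$$

## 3 Algorithm

The algorithm samples at a *probe* near its current iterate. It then averages the probes and the sampled increments with the same weights, so that the first-order error of old increments cancels.

Put $B=(1+\tau\log|\mathcal A|)/(1-\gamma)$. The iterate $x=(\omega,\mu,Q,V)$ lies in
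$$\mathcal X=\mathbb R^{\mathcal S_l\times\mathcal B}\times\Delta_{\mathcal S}\times[-1,B+1]^{\mathcal S\times\mathcal A}\times[-1,B+1]^{\mathcal S_l}.$$
Let $\pi_Q(a\mid s)\propto e^{Q(s,a)/\tau}$ and $U_Q(s)=\tau\log\sum_a e^{Q(s,a)/\tau}$.

Like AC-SMFG, we run two trajectories under a mean field supplied by the algorithm. One step at $x$ advances them independently:

- **Path 1**, at state $s$: draw a uniform action $a$, an action $b\sim\phi_\omega(\cdot\mid s_l)$, and $\iota\sim\mathrm{Bernoulli}(\gamma)$. Draw $s'$ from $\mathcal P^\mu(\cdot\mid s,a,b)$ if $\iota=1$, and from $\rho$ otherwise.
- **Path 2**, at state $\bar s$: move according to $P^{\pi_Q,\phi_\omega,\mu}$.

With $\mathrm{TD}=r_l(s_l,b,\mu)+\iota V(s_l')-V(s_l)$, the increment $Z$ has components
$$Z^\omega=\mathrm{TD}\,\nabla_\omega\log\phi_\omega(b\mid s_l),\qquad Z^\mu=e_{\bar s}-\mu,\qquad Z^V=\mathrm{TD}\,e_{s_l},$$
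$$Z^Q=\big(r_f(s,a,b,\mu)+\iota U_Q(s')-Q(s,a)\big)e_{s,a}.$$

**Algorithm 1.** The parameters are $k,h,\beta,c_\omega,c_\mu,\theta$. Let $\operatorname{sat}(v)=v/\max\{h^2,\|v\|\}$. Start from any $x_0\in\mathcal X$ and $m_0=0$. For $t=0,\dots,k-1$:

1. Set $u_t^\mu=\operatorname{sat}(m_t^\mu)$. Obtain $u_t^Q,u_t^V$ by applying $\operatorname{sat}$ to each entry of $m_t^Q,m_t^V$. Obtain $u_t^\omega$ from the leader's rule below.
2. Form the probe $\tilde x_t=\Pi_{\mathcal X}\big(x_t+h\,(c_\omega u_t^\omega,\,c_\mu u_t^\mu,\,u_t^Q,\,u_t^V)\big)$, where $\Pi$ is Euclidean projection.
3. Advance both paths at $\tilde x_t$ to obtain $Z_t$.
4. Set $x_{t+1}=(1-\beta)x_t+\beta\tilde x_t$ and $m_{t+1}=(1-\beta)m_t+\beta Z_t$.

The leader uses $u_t^\omega=0$ for $t<k/2$ and then follows one of two rules. To *stop* means to use $u_t^\omega=0$ from then on.

**Rule G (gradient).** Use $u_t^\omega=m_t^\omega/\|m_t^\omega\|$. Stop as soon as $\|m_t^\omega\|\le\theta h^2$.

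**Rule S (search).** Try the signed coordinate vectors $u$ in turn. A trial holds $u_t^\omega=u$ for $\lceil1/(\beta c_\omega)\rceil$ iterations. Accept it if $v_t=\sum_s\rho(s)V_t(s_l)$ has risen by at least $\theta h^2$. Otherwise undo it by holding $-u$ equally long. Stop once every direction has been rejected from the same point.

## 4 Convergence Analysis

All five assumptions below are among those of Zeng et al. (2025).

**Assumption 1 (Smooth model).** The entries of $\mathcal P^\mu$, $r_f$ and $r_l$ are Lipschitz in $\mu$ and have Lipschitz gradients in $\mu$.

**Assumption 2 (Exploration).** $\min_s\rho(s)\ge\rho_{\min}>0$.

**Assumption 3 (Contraction).** For some $\delta<1$, every $\Gamma_\phi$ is $\delta$-Lipschitz.

**Assumption 4 (Ergodicity).** The chains $P^{\pi,\phi,\mu}$ are irreducible and geometrically ergodic, with constants uniform in $(\pi,\phi,\mu)$.

By continuity and compactness, the entries of $\nu^{\pi,\phi,\mu}$ then have a common lower bound $\nu_{\min}>0$.

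**Assumption 5 (Gradient alignment).** For some $\eta_1,\eta_2\ge1$ and all $\omega$,
$$\eta_1\langle\nabla\Phi,g\rangle\ge\|\nabla\Phi\|^2,\qquad \eta_2\langle\nabla\Phi,g\rangle\ge\|g\|^2.$$

Only Rule G needs Assumption 5.

### 4.1 Algorithm Complexity

We label the aligned case by $q=3$ and the general case by $q=2$. Set
$$\alpha_q=\frac{2(q-1)}{q+4},\qquad\text{so that}\qquad\alpha_3=\frac47,\quad\alpha_2=\frac13 .$$
Constants in the upper bounds depend only on the sizes of the spaces, $\gamma$, $\tau$, $\nu_{\min}$, and the constants in the assumptions.

**Theorem 1.** *Let Assumptions 1–4 hold. For $q=3$, add Assumption 5 and use Rule G. For $q=2$, use Rule S. There are constants $c_\omega,c_\mu,\theta,h_0,C>0$ with the following property.*

*Let $p\in(0,1)$ and $\ell\ge\log(3k/p)$. Let $\epsilon_0\in(0,1]$ be an upper bound on $(1-\gamma)(\sup\Phi-\Phi(\omega_0))$. Set*
$$h=(\epsilon_0\ell/k)^{1/(q+4)},\qquad\beta=h^4/\ell .$$
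*If $h\le\min\{h_0,\epsilon_0^2\}$, then with probability at least $1-p$,*
$$\|\nabla\Phi(\omega_k)\|^2\le C(\epsilon_0\ell/k)^{\alpha_q},\qquad\Phi(\omega_k)\ge\Phi(\omega_0),$$
*and $(\pi_{Q_k},\mu_k)$ is within $Ch^2$ of the followers' equilibrium under $\phi_{\omega_k}$.*

The choice $\epsilon_0=1$ is always valid. Since $\nabla\Phi$ is bounded, taking $p=1/k$ gives $\mathbb E\|\nabla\Phi(\omega_k)\|^2=O((\log k/k)^{\alpha_q})$.

**Remark 1.** A small gradient alone is trivial to obtain, because $\nabla\Phi(\omega)\to0$ as $\phi_\omega$ approaches any deterministic policy. A meaningful guarantee must exclude such outputs. We do so by comparing with the initial value.

For the lower bound, a *query* selects any $(s,a,b,\mu)$ and returns both rewards and a fresh sample of the next state. Algorithms may be adaptive and randomized. Algorithm 1 uses two queries per iteration.

**Theorem 2.** *Let $q\in\{2,3\}$ and $\kappa\in(0,1/2)$. There are $c>0$, an integer $n=O(\kappa^{-1}\log(1/\kappa))$, and a family of SMFGs with $|\mathcal S_l|=1$, $|\mathcal B|=n$ and $|\mathcal S|=3n$, such that:*

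1. *The games satisfy Assumptions 1–4 with common constants and a common $\nu_{\min}$. If $q=3$, they also satisfy $g=\nabla\Phi$.*
2. *For all large $k$ and every algorithm making $k$ queries, there is a game in the family on which the output $\hat\omega$ satisfies*
$$\mathbb P\Big(\|\nabla\Phi(\hat\omega)\|^2\le k^{-\alpha_q-\kappa}\ \text{ and }\ \Phi(\hat\omega)\ge\Phi(0)-c\Big)\le\frac1{10}.$$

In particular, the rate $k^{-1/2}$ is unattainable without alignment. For a fixed size, a grid initialization gains a little over Theorem 1.

**Corollary 1.** *Under the assumptions of Theorem 1, let $D\ge\max\{10,|\mathcal S_l||\mathcal B|\}$ and let $\ell/k$ be small enough. With $k$ iterations in total, one can find $\hat\omega$ such that, with probability at least $1-p$,*
$$\|\nabla\Phi(\hat\omega)\|^2\le C(\ell/k)^{\alpha_q\frac{D+4}{D+3}},\qquad\Phi(\hat\omega)\ge\sup\Phi-C(\ell/k)^{\frac1{D+3}}.$$

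Together with Theorem 2, this places the optimal exponent for games with $|\mathcal S_l||\mathcal B|\le D$ between $\alpha_q+\Omega(1/D)$ and $\alpha_q+O(\log D/D)$.

**Remark 2.** The partial gradient involves no derivative in $\mu$, so it has a Lipschitz Jacobian even when $\nabla\Phi$ does not. Averaging $h^{-4}$ samples over a distance $h$ therefore tracks both $g$ and $\Phi$ to accuracy $h^2$, up to logarithms. Over that distance, Rule G gains order $h^3$ in value and Rule S gains order $h^2$. This explains the budgets $h^{-7}$ and $h^{-6}$.

## 5 Conclusion & Discussions

Gradient alignment raises the best size-independent exponent for learning in SMFGs from $1/3$ to $4/7$. One single-loop scheme attains both exponents.

As in Zeng et al. (2025), we need regularization and contraction, and the tuning constants depend on the problem. Our budget $k$ is fixed in advance. We have not optimized constants or run experiments, and the exact exponent for a given $D$ remains open.

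# Appendix

## A Notations and Frequently Used Inequalities

Call a map $F$ on a convex set *regular* if it is Lipschitz and there are uniformly bounded linear maps $DF(x)$ with
$$\|F(x')-F(x)-DF(x)(x'-x)\|\le C\|x'-x\|^2.$$
Regularity is preserved by sums, compositions, and products of bounded maps.

For fixed $(\phi,\mu)$, define
$$\mathcal T_fQ(s,a)=\mathbb E[r_f+\gamma U_Q(s')\mid s,a],\qquad\mathcal T_lV(s_l)=\mathbb E[r_l+\gamma V(s_l')\mid s_l],$$
where $b\sim\phi$ and $s'\sim\mathcal P^\mu$. Both operators preserve their boxes in $\mathcal X$ and are $\gamma$-contractions in the sup norm. Their fixed points $Q^\star(\phi,\mu)$ and $V^\star(\phi,\mu)$ have entries in $[0,B]$. The optimal regularized policy is $\pi^\star=\pi_{Q^\star}$ (Geist et al., 2019). Write $x^\star(\omega)=(\omega,\mu^\star,Q^\star,V^\star)$, evaluated at $\phi_\omega$ and $\mu^\star(\phi_\omega)$.

Let $M_x$ be the transition matrix of the pair of states $i=(s,\bar s)$ at $x$. Let $z_x(i)=\mathbb E[Z\mid i]$, and let $\bar Z(x)$ be its stationary mean. The stationary law of Path 1 is the discounted occupancy $d\ge(1-\gamma)\rho$, with leader marginal $d_l$. Hence, with entrywise products,
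$$\bar Z^Q=\frac{d}{|\mathcal A|}(\mathcal T_fQ-Q),\qquad\bar Z^V=d_l(\mathcal T_lV-V),\qquad\bar Z^\mu=\nu^{\pi_Q,\phi_\omega,\mu}-\mu.\tag{1}$$
The policy gradient theorem gives
$$\bar Z^\omega(x^\star(\omega))=(1-\gamma)g(\omega).\tag{2}$$

**Lemma 1.** *Under Assumptions 1–4, the maps $\bar Z,\nu,Q^\star,V^\star$ are regular. So are $\mu^\star$ and $\Phi$, as functions of $\phi$ or of $\omega$. There is also a bounded function $\hat z_x$, Lipschitz in $x$, with $\hat z_x-M_x\hat z_x=z_x-\bar Z(x)$.*

By (2), $g$ is therefore Lipschitz. The next lemma describes one projected step.

**Lemma 2.** *Let a closed convex set $\mathcal Y$ contain the ball of radius $r$ about $y^\star$ in its affine hull. Let $y\in\mathcal Y$ and $E=\|y-y^\star\|$. Let $u$ be a unit vector parallel to that hull with $\langle u,y^\star-y\rangle\ge\lambda E$, where $0<\lambda\le1$. If $0<h'\le\lambda r/2$ and $\beta h'\le\lambda E$, then*
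$$\|(1-\beta)y+\beta\Pi_{\mathcal Y}(y+h'u)-y^\star\|\le E-\lambda\beta h'/2.$$

## B Proof of Main Results

In Propositions 1 and 2, Assumptions 1–4 hold, $\ell\ge1$, $\beta=h^4/\ell$, and $h$ is sufficiently small. For a given $t$, put $a_j=\beta(1-\beta)^{t-1-j}$. Call a leader's rule *admissible* if $u_t^\omega$ is determined by the past, has norm at most one, and satisfies
$$\sum_{1\le j<t}a_j\|u_j^\omega-u_{j-1}^\omega\|\le h\qquad\text{for all }t.\tag{3}$$

**Proposition 1 (Drift Estimation).** *There is $C_1$ such that, for every admissible rule, all $c_\omega,c_\mu\in(0,1]$, and each $t\ge1/(\beta h)$, with probability at least $1-e^{-\ell}$,*
$$\|m_t-\bar Z(x_t)\|\le C_1h^2.\tag{4}$$

**Proposition 2 (Equilibrium Tracking).** *There are $c_\omega,c_\mu\in(0,1]$ and $C_2$, independent of the leader's rule, such that if (4) holds for $1/(\beta h)\le t\le k$, then*
$$\|x_t-x^\star(\omega_t)\|\le C_2h^2\qquad\text{for }C_2/(\beta h)\le t\le k.\tag{5}$$

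For the lower bound, fix an integer $J\ge1$ and a large multiple $K$ of $4$. Put
$$N=(q-1)q^{J-1},\qquad W=K^{q^{J-1}},\qquad L=W^q,\qquad d_J=1+2N+6(2J+1)q^J.$$
Constants in the lower bound may depend on $J$, but never on $K$.

**Proposition 3 (Hard Objectives).** *There is a random function $f$ on $\mathbb R^{d_J}$, determined by independent keys $u_1,\dots,u_M$ with $M\le L$. Each $u_i$ determines a set $H_i$ with $\mathbb P(\zeta\in H_i)\le CL^{-6}$ for every fixed $\zeta$. The following hold for all values of the keys.*

*(a) On bounded sets, $f$ and its derivatives of order less than $q$ are uniformly bounded and Lipschitz. The set $\{f\ge f(0)-1\}$ lies in a fixed ball.*

*(b) If $\|\nabla f(\zeta)\|\le K^{-N-8}$, then $\zeta\in H_M$.*

*(c) Let $F=f$ if $q=2$, and $F=(f,\nabla f)$ if $q=3$. There are $I=L/(4^JK)$ fixed indices $i_1<\dots<i_I$ such that each $i$ among them has maps $F_i,F_i^0$ satisfying:*

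- *$F=F_i$ outside $\bigcup_{j\ge i}H_j$;*
- *$F_i$ depends only on $u_1,\dots,u_i$, and $F_i^0$ only on $u_1,\dots,u_{i-1}$;*
- *on bounded sets, both maps are uniformly bounded and $\|F_i-F_i^0\|\le C/(KW^2)$.*

### B.1 Proof of Theorem 1

Fix $c_\omega,c_\mu$ from Proposition 2. We choose $\theta\ge1$ large and then $h_0$ small.

Both rules are admissible. Since $Z$ is bounded, $\|m_j-m_{j-1}\|\le C\beta$. Under Rule G, the direction therefore changes by at most $C\beta/h^2\le Ch^2$ per iteration, except when the leader starts or stops. Under Rule S, changes are at least $1/\beta$ iterations apart. In both cases the sum in (3) is $O(h^2)$.

Since $\epsilon_0\ge\sqrt h$, we have $k=\epsilon_0/(\beta h^q)\ge1/(\beta h^{3/2})$. By a union bound and Proposition 2, with probability at least $1-p$, both (4) and (5) hold for all $k/2\le t\le k$. We work on this event, on which (5) gives the claim about the followers.

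**Rule G.** Write $\bar g=(1-\gamma)g$. By (2), (4), (5) and Lemma 1,
$$\|m_t^\omega-\bar g(\omega)\|\le C_3h^2$$
for every $\omega$ on the segment $[\omega_t,\omega_{t+1}]$, whose length is at most $\beta h$.

Take $\theta\ge4\eta_1\eta_2C_3$. Before stopping, $\|m_t^\omega\|>\theta h^2$, so $\|\bar g\|\ge\frac34\|m_t^\omega\|$ on the segment. Assumption 5 gives $\|\nabla\Phi\|\le\eta_1\|g\|$, and hence
$$(1-\gamma)\langle\nabla\Phi,m_t^\omega\rangle\ge\frac{\|\bar g\|^2}{\eta_2}-\eta_1C_3h^2\|\bar g\|\ge\frac{3}{8\eta_2}\|m_t^\omega\|^2 .$$
Integrating along the segment shows that each step raises $\Phi$ by at least $c\theta\beta h^3$.

Thus $k/3$ steps would gain $c\theta\epsilon_0/3$, which exceeds $\epsilon_0/(1-\gamma)$ for large $\theta$. The leader must therefore stop before time $k$. At that point $\|\nabla\Phi\|\le\eta_1(\theta+C_3)h^2/(1-\gamma)$, and $\Phi$ has never decreased.

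**Rule S.** By (5), $|v_t-\Phi(\omega_t)|\le C_2h^2$. For $\theta\ge4C_2$, an accepted trial raises $\Phi$ by at least $\theta h^2/2$. A rejected trial is undone exactly. There are thus at most $C\epsilon_0/(\theta h^2)$ acceptances, and the number of search iterations is at most
$$\frac C\beta\Big(1+\frac{\epsilon_0}{\theta h^2}\Big)=Ck\Big(\frac{h^2}{\epsilon_0}+\frac1\theta\Big)<\frac k3 .$$
So the leader stops, with $\Phi(\omega_k)\ge\Phi(\omega_0)$.

Each trial moves a distance $h'\in[h,2h]$. At the final point, $\Phi(\omega_k\pm h'e_i)-\Phi(\omega_k)\le2\theta h^2$ for all $i$. Regularity of $\Phi$ gives $\|\nabla\Phi(\omega_k)\|\le Ch$.

In both cases $\|\nabla\Phi(\omega_k)\|^2\le Ch^{2(q-1)}$, as claimed. ∎

### B.2 Proof of Corollary 1

Let $H=(C_4\ell/k)^{1/(D+3)}$ with $C_4\ge3$ large. Choose an $H$-net of the leader's policies consisting of at most $CH^{-D}$ policies with full support. At each one, run Algorithm 1 with $u^\omega\equiv0$ and $h=\sqrt H$ for $\lceil\ell H^{-3}\rceil$ iterations. This uses at most $k/2$ iterations in total.

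By Propositions 1 and 2, each run estimates its policy's value within $C_2H$. Since $\Phi$ is Lipschitz in $\phi$, the policy with the best estimate is within $CH$ of optimal.

Apply Theorem 1 from that policy with $\epsilon_0=CH\ge H$ and $\lfloor k/2\rfloor$ iterations. Its parameter satisfies $h^{q+4}\le\epsilon_0^{D+4}$, so $h\le\epsilon_0^2$ as required. Both bounds follow. Estimate (4) is used at most $k$ times overall, so the failure probability is at most $ke^{-\ell}\le p$. ∎

### B.3 Proof of Theorem 2

**The games.** Let $n=d_J+1$. Let $\Lambda:\mathbb R^n\to\mathbb R^{d_J}$ be linear, vanish on $\mathbf 1$, and be a large fixed multiple of an isometry on $\mathbf 1^\perp$. By Proposition 3(a), we can ensure that
$$\phi\in\Delta_{[n]},\quad f(\Lambda\phi)\ge f(0)-1\quad\Longrightarrow\quad\min_b\phi_b\ge\frac1{2n}.\tag{6}$$
Set $\hat f=c_0\,f\circ\Lambda$ for a small constant $c_0$.

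The leader is stateless, with $\mathcal B=[n]$. The follower has one action, zero reward, and states $[n]\times\{0,+,-\}$, on which $\rho$ is uniform. Put $\varphi_j=4\mu(j,0)-1/n$ and
$$\lambda_j(\mu)=\begin{cases}\hat f(\varphi),&q=2,\\ \hat f(\varphi)+\langle\nabla\hat f(\varphi),e_j-\varphi\rangle,&q=3.\end{cases}$$
Regardless of the current state, define
$$\mathcal P^\mu((j,0)\mid b)=\frac{\mathbf 1\{j=b\}}4+\frac1{4n},\qquad\mathcal P^\mu((j,\pm)\mid b)=\frac{1\pm\lambda_j(\mu)}{4n},\qquad r_l(b,\mu)=\mu(b,+).$$
The reward functions do not depend on the keys.

Choose $c_0$ so that the kernel is $\frac12$-Lipschitz in $\mu$, and so that $|\lambda_j|\le\frac12$ even when $F$ is replaced by $F_i$ or $F_i^0$. All transition probabilities are then at least $1/(8n)$, and every chain mixes in one step. With Proposition 3(a), this gives Assumptions 1–4.

At equilibrium $\varphi=\phi$. Since $\sum_j\phi_j\lambda_j=\hat f(\phi)$,
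$$\Phi(\phi)=\frac{1+\hat f(\phi)}{4n(1-\gamma)}.$$
The softmax Jacobian $\operatorname{diag}(\phi)-\phi\phi^\top$ annihilates $\mathbf 1$. For $q=3$, the vector $\lambda-\nabla\hat f$ is a multiple of $\mathbf 1$, so $g=\nabla\Phi$.

Let $c=c_0/(4n(1-\gamma))$. If $\Phi(\omega)\ge\Phi(0)-c$, then (6) shows that the Jacobian has eigenvalues at least $1/(2n)$ on $\mathbf 1^\perp$. Proposition 3(b) then gives
$$\Lambda\phi_\omega\in H_M\qquad\text{or}\qquad\|\nabla\Phi(\omega)\|\ge c'K^{-N-8}.\tag{7}$$

**Few queries cannot reach $H_M$.** Associate to each query the point $\Lambda\varphi(\mu)$. Count the output as one more query, with $\varphi(\mu)=\phi_{\hat\omega}$. Suppose $k<IW^4$, and pad the queries into $I$ epochs of length $W^4$. Let $A_r$ be the event that some query in epoch $r$ lies in $\bigcup_{j\ge i_r}H_j$.

Let $\widetilde{\mathbb P}$ be the law when every epoch $r$ is answered using $F_{i_r}$ in place of $F$. By Proposition 3(c), this process can be coupled with the true one until the first such query. Hence $\mathbb P(\bigcup_rA_r)=\widetilde{\mathbb P}(\bigcup_rA_r)$.

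Let $\mathbb P_r$ agree with $\widetilde{\mathbb P}$ before epoch $r$ and use $F_{i_r}^0$ during it. Under $\mathbb P_r$, the transcript through epoch $r$ is independent of the keys with index at least $i_r$. Since $W^4\le L^2$,
$$\mathbb P_r(A_r)\le W^4\cdot L\cdot CL^{-6}\le CL^{-3}.$$

For each query, the two response distributions have $\chi^2$-divergence at most $C(KW^2)^{-2}\le W^{-4}$. Through epoch $r$, the likelihood ratio $d\widetilde{\mathbb P}/d\mathbb P_r$ thus has second moment at most $(1+W^{-4})^{W^4}\le e$. Cauchy–Schwarz gives $\widetilde{\mathbb P}(A_r)\le CL^{-3/2}$.

Summing over epochs yields $\mathbb P(\Lambda\phi_{\hat\omega}\in H_M)\le CL^{-1/2}\le1/10$. The same bound holds for some fixed value of the keys.

**The exponent.** Let $K$ be the least multiple of $4$ with $k<IW^4$. Then $K^{(q+4)q^{J-1}-1}\le Ck$. The second alternative in (7) gives $\|\nabla\Phi\|^2\ge c''k^{-\alpha}$, where
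$$\alpha=\frac{2(q-1)q^{J-1}+16}{(q+4)q^{J-1}-1}=\alpha_q+O(q^{-J}).$$
Choose the least $J$ with $\alpha\le\alpha_q+\kappa/2$. Then $n=O(Jq^J)=O(\kappa^{-1}\log(1/\kappa))$, and the theorem follows for large $k$. ∎

## C Proof of Propositions

Proposition 3 is proved in Appendix E.

### C.1 Proof of Proposition 1

Expand $\bar Z(x_t)$ and $\bar Z(\tilde x_t)$ around their weighted mean $x_{t+1}$. The linear terms cancel. Since $\|\tilde x_t-x_t\|\le Ch$,
$$\bar Z(x_{t+1})=(1-\beta)\bar Z(x_t)+\beta\bar Z(\tilde x_t)+O(\beta h^2).$$
Subtract this from the recursion for $m_t$ and unroll. As $(1-\beta)^t\le e^{-1/h}\le h^2$,
$$m_t-\bar Z(x_t)=\sum_{j<t}a_j\big(Z_j-\bar Z(\tilde x_j)\big)+O(h^2).$$

We use the Poisson equation method of Benveniste et al. (1990). Let the subscript $j$ on $z,\hat z,M$ stand for $\tilde x_j$. By Lemma 1,
$$Z_j-\bar Z(\tilde x_j)=\big[Z_j-z_j(i_j)+\hat z_j(i_{j+1})-M_j\hat z_j(i_j)\big]+\big[\hat z_j(i_j)-\hat z_j(i_{j+1})\big].$$
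The first bracket is a bounded martingale difference, and $\sum_ja_j^2\le\beta$. By Azuma's inequality in each coordinate, its weighted sum has norm at most $C\sqrt{\beta\ell}=Ch^2$ with probability at least $1-e^{-\ell}$.

Summation by parts bounds the weighted sum of the second bracket by $C\beta+C\sum_{j\ge1}a_j\|\tilde x_j-\tilde x_{j-1}\|$. The map $\operatorname{sat}$ is $h^{-2}$-Lipschitz and $\|m_j-m_{j-1}\|\le C\beta$, so
$$\|\tilde x_j-\tilde x_{j-1}\|\le C\beta h+C\beta/h+h\|u_j^\omega-u_{j-1}^\omega\|.$$
By (3) and $\beta\le h^4$, this contribution is also $O(h^2)$. ∎

### C.2 Proof of Proposition 2

We use an elementary fact. Suppose a nonnegative sequence starts below $C$, rises by at most $C\beta h$ per step, and falls by at least $c\beta h$ whenever it exceeds $Ch^2$. Then it remains $O(h^2)$ after $O(1/(\beta h))$ steps.

**Value functions.** Let $E_t=\|Q_t-Q^\star(\phi_{\omega_t},\mu_t)\|_\infty$, and suppose $E_t\ge Ch^2$ for a large $C$. Consider an entry whose error is at least $\frac{1+\gamma}2E_t$. By contraction, that entry of $\mathcal T_fQ_t-Q_t$ has the sign of $Q^\star-Q_t$ and magnitude at least $\frac{1-\gamma}2E_t$.

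By (1) and (4), the same entry of $m_t^Q$ has this sign and magnitude at least $h^2$. Lemma 2 with $\lambda=r=1$ shows that its error falls by at least $\beta h/2$. Every other entry ends with error at most $\frac{1+\gamma}2E_t+\beta h\le E_t-\beta h/2$.

The target moves by at most $C(c_\omega+c_\mu)\beta h$. Choose $c_\mu$ so that this is at most $\beta h/4$ whenever $c_\omega\le c_\mu$. The elementary fact now gives $E_t=O(h^2)$. The argument for $V$ is identical.

**Mean field.** Once $E_t=O(h^2)$, (1), (4) and Lemma 1 give
$$m_t^\mu=\Gamma_{\phi_{\omega_t}}(\mu_t)-\mu_t+O(h^2).$$
The entries of $m_t^\mu$ sum to zero. Let $E_t'=\|\mu_t-\mu^\star(\phi_{\omega_t})\|$. If $E_t'\ge Ch^2$ for a large $C$, Assumption 3 implies
$$\langle m_t^\mu,\mu^\star-\mu_t\rangle\ge\tfrac{1-\delta}2(E_t')^2,\qquad h^2\le\|m_t^\mu\|\le3E_t'.$$
Apply Lemma 2 with $\lambda=(1-\delta)/6$, $r=\nu_{\min}$ and $h'=c_\mu h$. The error falls by at least $\lambda c_\mu\beta h/2$, while the target moves by at most $Cc_\omega\beta h$. For small $c_\omega$, the elementary fact gives $E_t'=O(h^2)$.

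Lipschitz continuity of $Q^\star$ and $V^\star$ in $\mu$ yields (5). ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 1

The entries of $P^{\pi,\phi,\mu}$, $M_x$ and $z_x$ are sums of products of bounded regular maps, so they are regular.

Let $M$ range over either family of chains, with stationary law $\varpi$. Both families mix at a uniform geometric rate, by Assumption 4 and the restarts of Path 1. Hence
$$\mathcal N=(\mathrm{Id}-M+\mathbf 1\varpi^\top)^{-1}=\mathrm{Id}+\sum_{j\ge1}(M^j-\mathbf 1\varpi^\top)$$
is uniformly bounded. The identity
$$(\varpi'-\varpi)^\top=\varpi'^\top(M'-M)\mathcal N$$
shows that $\varpi$ is Lipschitz. Replacing $\varpi'$ by $\varpi$ on the right makes a quadratic error, so $\varpi$ is regular. Thus $\nu$ and $\bar Z$ are regular. The resolvent identity shows that $\mathcal N$ is Lipschitz, and $\hat z_x=\mathcal N(z_x-\bar Z(x))$ has the stated properties.

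Next let $y(v)=\mathcal F(v,y(v))$, where $\mathcal F$ is regular and uniformly contracting in $y$, and each $y(v)$ lies in the relative interior of the domain. Then $y$ is Lipschitz, and
$$(\mathrm{Id}-D_y\mathcal F)(y(v')-y(v))=D_v\mathcal F\,(v'-v)+O(\|v'-v\|^2).$$
Contraction bounds the inverse of $\mathrm{Id}-D_y\mathcal F$, so $y$ is regular. Apply this to $Q^\star$ and $V^\star$, and then to $\mu^\star$. Regularity of $\Phi$ follows by composition. ∎

### D.2 Proof of Lemma 2

For $0\le l\le\lambda E$,
$$\|y+lu-y^\star\|^2\le E^2-2\lambda lE+l^2\le(E-\lambda l/2)^2.$$
If $E\le r/2$, the projection is inactive, and we take $l=\beta h'$. Otherwise $h'\le\lambda E$. We then take $l=h'$ and use nonexpansiveness of the projection and convexity of the norm. ∎

## E Details on the Hard Objectives

This section proves Proposition 3. Apart from the notation of that proposition, its symbols are local.

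We build a function of a clock $t$ and several vectors called registers. It increases with $t$ when the registers hold the correct keys, and each key becomes visible only from the previous one. We then wind the clock into a bounded set.

### E.1 Gates

Let $\sigma(x)=(1+e^{1/x-1/(1-x)})^{-1}$ on $(0,1)$, extended smoothly by $0$ to the left and $1$ to the right. On $(0,1)$ we have $\sigma'=\sigma(1-\sigma)(x^{-2}+(1-x)^{-2})$. Splitting at $x=K^{-1/2}$ gives
$$\sigma(1-\sigma)\le\sigma'\le2K\sigma+Ce^{-\sqrt K/2}.\tag{8}$$

Consider a register $y$ of *width* $w$ and a key $u$ with $\|u\|\le Kw$. Their *gate* is
$$\chi_u(x)=1-\sigma(2x)\,\sigma\Big(\frac{\|y-u\|}w-1-4K\sigma(2-2x)\Big).$$
For $x\le0$ the gate is open and equals $1$. For $x\ge1$ it is closed and equals $\psi_u=1-\sigma(\|y-u\|/w-1)$, which is supported on $\|y-u\|\le2w$.

Below, $x$ is always an affine function of $t$ with slope at most $2/w$ in absolute value. Derivatives of order $i$ in $(t,y)$ are then $O((K/w)^i)$. If $\|y\|\le2Kw$, we also have
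$$\|\nabla_y\chi_u\|\ge\chi_u(1-\chi_u)/w,\qquad|\partial_t\chi_u|\le CK\|\nabla_y\chi_u\|.\tag{9}$$
Indeed, for such $y$ the gate equals $1$ when $x\le1/2$. When $x\ge1/2$, the factor $\sigma(2x)$ is $1$, and (9) follows by differentiation.

### E.2 The Chain of Keys

Put $L_j=K^{q^j}$, $w_0=K$, and $w_j=L_{j-1}$ for $1\le j\le J$. Thus $w_J=W$ and $L_J=L$. Level $0$ has one register and each higher level has two. A level-$j$ register has dimension $6q^J$ and width $w_j$. Its keys are independent and uniform in the ball of radius $Kw_j$.

We define smooth functions $R_j$ that equal $2t$ for $t\le0$ and $2t\psi_v$ for $t\ge L_j$, where $v$ is the last key of $R_j$. Start with
$$R_0=2t\,\chi_v(2t/K-1).$$

For $j\ge1$, divide $[0,L_j]$ into blocks of length $4w_j$. Each block receives a fresh level-$j$ key $b$, alternating between the two registers. It also receives a copy $R'$ of $R_{j-1}$ with fresh keys, the last of which is $v$. All copies use the same lower-level registers. Let $a$ be the previous block's level-$j$ key. In the first block, its gate is replaced by $1$.

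In a block starting at $t_0$, put $x=(t-t_0)/w_j$, $A=2t_0$ and $B=2(t-t_0)$. Define
$$R_j=\begin{cases}
\psi_a\,\big(A+R'(t-t_0)\big),&0\le x\le1,\\
\psi_a\,\big(A+B\psi_v\,\chi_b(x-1)\big),&1\le x\le2,\\
\psi_a\,\big(A\,[1-\sigma(x-2)+\sigma(x-2)\psi_b]+B\psi_v\psi_b\big),&2\le x\le3,\\
\psi_b\,\chi_a(4-x)\,\big(A+B\chi_v(4-x)\big),&3\le x\le4.
\end{cases}\tag{10}$$
Adjacent formulas agree to all orders at their junctions, and the block ends with $2t\psi_b$.

For $0\le i\le q$ and $0\le t\le CL_j$,
$$\|\nabla^iR_j\|\le CK^iw_j^{q-i}.\tag{11}$$
This is immediate for $j=0$. For the inductive step, $A\le2w_j^q$ and $B\le8w_{j-1}^q$. Since $w_{j-1}\le w_j$, each of $A$, $R'$, $B\psi_v$ and $B\chi_v$ satisfies the bound. The remaining factors have derivatives $O((K/w_j)^i)$, so the Leibniz rule applies. It applies in the same way to $2t\psi_v$ beyond $L_j$.

Finally, add a scalar register $y_*$ of width $L$ with the known key $0$, and write $\chi_*,\psi_*$ for its gate. Set
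$$G=\begin{cases}2t\,\chi_*(t/L-1),&t\le2L,\\ \psi_*\,\big(4L+R_J(t-2L)\big),&t\ge2L.\end{cases}$$
Let $\nabla_yG$ be its gradient in all registers, including $y_*$.

**Lemma 3.** *If every register satisfies $\|y\|\le2Kw$, then $|\partial_tG-1|+\|\nabla_yG\|\ge c/K$.*

*Proof.* At a given time, $G$ is a multi-affine polynomial in at most $2J+2$ gates, each on a different register. We disregard $\chi_*$ and the level-$0$ gate before they begin to close. If no gate is present, then $G=2t$ and the claim holds.

Otherwise, (10) shows by induction that the coefficients are nonnegative and sum to $2t$. It also shows that the monomials containing a gate of width $w$ have total coefficient at least $w$.

Let $\Theta$ be the product of all gates present. Each gate $\chi$ then satisfies $\chi\,\partial G/\partial\chi\ge w\Theta$, so (9) gives $\|\nabla_yG\|\ge\Theta(1-\chi)$. Summing over gates,
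$$\Theta(1-\Theta)\le C\|\nabla_yG\|.$$

The coefficient of the monomial $\Theta$ has slope $2$ in $t$. Other coefficients vary only in the third line of (10), which is active on at most one level. By (9),
$$\partial_tG=2\Theta-\Xi+O(K\|\nabla_yG\|).$$
Here $\Xi=0$ unless that line is active. In that case $\Xi=PA\,\sigma'(x-2)(1-\psi_b)/w_j\ge0$, where $P$ is the product of $\psi_a$ and the enclosing gates. The register of $b$ gives
$$\|\nabla_yG\|\ge PA\,\sigma(x-2)\,\psi_b(1-\psi_b)/w_j.$$
If $\Theta\ge3/4$, then $\psi_b\ge3/4$, and (8) yields $\Xi\le3K\|\nabla_yG\|+CLe^{-\sqrt K/2}$.

Now suppose $\|\nabla_yG\|\le c/K$ for a small $c$. Then either $\Theta\le1/4$ and $\partial_tG\le3/4$, or $\Theta\ge3/4$ and $\partial_tG\ge5/4$. ∎

### E.3 Winding the Clock

The following device is a circular analogue of Nesterov's Chebyshev–Rosenbrock function. For $z=(z_0,\dots,z_N)\in\mathbb R\times\mathbb C^N$, put
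$$p_1=e^{\mathrm iKz_0},\qquad p_l=\sigma(4|z_{l-1}|-1)\Big(\frac{z_{l-1}}{|z_{l-1}|}\Big)^K\quad(l\ge2),$$
$$\varrho=\sum_{l=1}^N|z_l-p_l|^2,\qquad T=z_0+\sigma(2-32\varrho)\sum_{l=1}^NK^{-l}\arg(z_l/p_l).$$
A product is zero wherever its cutoff vanishes.

On $\{\varrho\le1/16\}$, induction gives $|p_l|=1$ and $|z_l|\ge3/4$. Hence $T$ is smooth and $|T-z_0|\le1$. On bounded sets, derivatives of order $i$ of $T$ and $\varrho$ are $O(K^i)$.

On $\{\varrho\le1/32\}$, the sum telescopes to give $e^{\mathrm iK^NT}=z_N/|z_N|$. Since $L=WK^N$, the derivatives of $LT$ of orders $1$ to $q$ are $O(W)$ there.

Write the keyed registers as $KW\xi$, and let $\zeta=(z,\xi)\in\mathbb R^{d_J}$. Define
$$f_0=-T+L^{-1}G\big(t=LT,\ y_*=64L\varrho,\ y=KW\xi\big),\qquad f=K^{-6}f_0-\Psi,$$
$$\Psi=(|z_0|-4)_+^q+\sum_{l=1}^N(|z_l|-2)_+^q+\sum_r\big(\|\xi_r\|-w(r)/W\big)_+^q,$$
where $w(r)$ is the width of register $r$.

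Number the keys in the order in which their gates close. Let $H_i$ be the set where the register of $u_i$ is within twice its width of $u_i$. Then $\mathbb P(\zeta\in H_i)\le(2/K)^{6q^J}=CL^{-6}$. The number of level-$0$ keys is $\prod_jL_j/(4L_{j-1})=I$, and $M\le(J+1)I\le L$.

### E.4 Proof of Proposition 3

**(a)** For $T\le2$, the chain rule bounds derivatives of $f_0$ of order $i$ by $CK^{2i}$ on bounded sets. For $T\ge2$, the factor $\psi_*$ is supported on $\varrho\le1/32$, where $t$ and $y$ have derivatives $O(KW)$. By (11), a term containing $l\le q$ derivatives of $R_J$ contributes at most
$$CL^{-1}K^lW^{q-l}(KW)^l=CK^{2l}.$$
Derivatives of $\psi_*$ of order $i$ in $z$ are $O(K^i)$. Thus $K^{-6}f_0$ has uniformly bounded derivatives up to order $q$ on bounded sets.

Each term of $\Psi$ is the $q$-th power of the distance to a ball. Its derivative of order $q-1$ is Lipschitz on bounded sets, uniformly in the radius. Finally, $|f_0|\le3(|z_0|+1)$, so the growth of $\Psi$ confines $\{f\ge f(0)-1\}$ to a fixed ball.

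**(b)** Suppose $\|\nabla f\|\le\varepsilon:=K^{-N-8}$.

The function $G$ is nondecreasing in each gate, and each gate is nonincreasing in the distance to its key. So $f_0$ is radially nonincreasing in $\xi_r$ when $\|\xi_r\|>w(r)/W$. The same holds for $z_l$ with $l\ge1$ when $|z_l|>2$, because there $T=z_0$ and $\varrho$ increases radially.

Consequently, the gradient of $\Psi$ in each of these variables has norm at most $\varepsilon\le W^{1-q}$. Each variable therefore exceeds its radius by at most $1/W$. This gives $|z_l|\le3$ and the hypothesis of Lemma 3.

We now use two vector fields. Let $X$ generate the motion $z_0\mapsto z_0+s$, $z_l\mapsto e^{\mathrm iK^ls}z_l$. Then
$$XT=1,\qquad X\varrho=0,\qquad\|X\|\le CK^N.$$
Define $Y$ by $Y_0=0$ and $Y_l=z_l-p_l+Dp_l[Y_{l-1}]$. Then $|Y_l|\le CK^{l-1}$ and $Y\varrho=2\varrho$. The weights $K^{-l}$ in $T$ give $|YT|\le C$. The chain rule yields
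$$Xf_0=\partial_tG-1,\qquad Yf_0=(YT)\,Xf_0+128\varrho\,\partial_{y_*}G,\qquad\nabla_{\xi_r}f_0=K^{1-N}\nabla_{y_r}G.$$
Since $\partial_{y_*}G=0$ for $\varrho\le1/64$, Lemma 3 implies $\|\nabla f_0\|\ge cK^{-N-1}$. There are three cases.

- If $|z_0|\le4$, then $\|\nabla f_0\|\le CK^6\varepsilon=CK^{-N-2}$, a contradiction.
- If $z_0<-4$, then $f_0=T$, so $Xf\ge K^{-6}$.
- If $z_0>4$ and $\zeta\notin H_M$, then $G=4L\psi_*$ locally, so $Xf\le-K^{-6}$.

The last two cases contradict $|Xf|\le CK^N\varepsilon=CK^{-8}$. Hence $\zeta\in H_M$.

**(c)** A key $u_j$ enters the formulas in three ways:

1. Through $\psi_{u_j}$.
2. Through its closing gate, which is multiplied by $\psi_{u_{j-1}}$ if $j>1$. For the key $b$ in (10), the predecessor is $v$. For a level-$0$ key, it is the key $a$ of the innermost enclosing block that is not a first block.
3. Through its reopening gate in the last line of (10), which is multiplied by $\psi_b$ for a later key $b$.

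Let $u_i$ be a level-$0$ key. On each time piece, set $\psi_{u_j}=0$ for all $j\ge i$, and compute $F_i$ from the resulting formula. At a junction, use the later piece. Then $F_i=F$ outside $\bigcup_{j\ge i}H_j$. By the list above, $F_i$ involves no later key, and it involves $u_i$ only through its closing gate.

That gate appears in a single term of $G$. The term is a product of closed gates, including $\psi_*$, with $2t'\chi_{u_i}$, where the local time $t'$ lies in $[0,K]$. Delete this term to define $F_i^0$.

The term and its gradient in $(t,y)$ are $O(K)$. It therefore contributes $O(K^{-5}/L)$ to $f$ and $O(K^{-4}W/L)$ to $\nabla f$. Since $L=W^q$, we obtain $\|F_i-F_i^0\|\le C/(KW^2)$ for both values of $q$. The bounds in (a) hold term by term, so both maps are uniformly bounded on bounded sets. ∎
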